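\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{An elementary proof of the Coron--Deng--Zhang existence theorem for
optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a Bolza problem for an ordinary differential equation with a fixed
initial state and a free terminal state. The control set is a separable metric
space, and the data are $C^1$ in the state, with bounds uniform in time and in
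the control. Coron, Deng and Zhang proved that such a problem has an optimal
pair if a Palais--Smale-type condition holds at the infimum of the cost. We
give a short, self-contained proof of their theorem (see Theorem~\ref{main}).
The required Palais--Smale sequence is obtained by changing nearly optimal
controls finitely many times, each time on one interval of a uniform grid (see
Proposition~\ref{descent}). The proof does not use Ekeland's variational
principle, completeness of the space of controls, Lyapunov-type lemmas,
Lebesgue points or the variational equation. Example~\ref{ex} shows that an
unmodified minimizing sequence need not be a Palais--Smale sequence.
\end{abstract}

\begin{keyword}
Optimal control \sep Palais--Smale-type condition \sep Existence of optimal
pairs \sep Finite descent
\MSC[2020] 49J15 \sep 49K15
\end{keyword}

\end{frontmatter}

\section{Introduction}

When an optimal control problem is not convex, its minimizing sequences may
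oscillate and its infimum may fail to be attained. Existence can sometimes be
recovered from a special structure, such as linearity in the state
\cite{Neustadt}. Coron, Deng and Zhang \cite{CDZ} recently proposed a
different hypothesis, modelled on the Palais--Smale (PS) condition of critical
point theory. It asks for compactness only of those minimizing sequences that
satisfy the Pontryagin maximum principle up to a vanishing error.

The problem is the following. Fix $T>0$, $x_0\in\R^n$ and a nonempty separable
metric space $U$, and let $\U$ be the set of measurable maps from $[0,T]$ to
$U$. The data are maps $f:[0,T]\times\R^n\times U\to\R^n$,
$f^0:[0,T]\times\R^n\times U\to\R$ and $h:\R^n\to\R$.
\begin{description}
\item[$(P)$] Among all $u\in\U$, minimize
\[
J(u)=\int_0^T f^0(t,x_u(t),u(t))\,dt+h(x_u(T)),
\]
where the state $x_u$ solves
\begin{equation}\label{state}
\dot x_u(t)=f(t,x_u(t),u(t))\quad\text{a.e. in }(0,T),\qquad x_u(0)=x_0.
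\end{equation}
\end{description}
We call $(\bar u,x_{\bar u})$ an optimal pair if $\bar u$ minimizes $J$ over
$\U$.

The main theorem of \cite{CDZ} states that, under the regularity and growth
assumptions discussed in Section~\ref{results}, the (PS)-type condition at the
level $\inf J$ yields an optimal pair. Its difficulty lies in producing a
minimizing sequence that satisfies the maximum principle approximately.
Results of this kind go back to Ekeland \cite[Section~7]{Ekeland}; see also
\cite{GKM} and \cite[Theorem~4.1]{PS}. Ekeland's argument is the shortest
earlier route that we know, and the proof in \cite{CDZ} has the same plan. It
needs:
\begin{itemize}
\item[1)] the completeness of $\U$ in the Ekeland metric;
\item[2)] Ekeland's variational principle, to obtain an exact minimizer of a
perturbed cost;
\item[3)] infinitesimal variations of this minimizer, either needle variations
at Lebesgue points or, in \cite{CDZ}, diffuse variations supplied by a
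Lyapunov-type lemma from \cite{LY};
\item[4)] the derivative of the cost along these variations, computed from the
variational equation.
\end{itemize}

Our proof needs none of these. We start from a nearly optimal control
$\tilde u$ and a fine uniform grid, and we change the control on one grid
interval whenever this lowers the cost by more than a fixed amount. The process
stops after finitely many steps. One integration by parts turns the stopping
rule into an inequality for the Hamiltonian on each interval, and the sum of
these inequalities is the one required. The point is that the grid can be
chosen in advance, from $\tilde u$ alone: the final control equals $\tilde u$
outside a small set, so the Taylor remainder is governed by a modulus of
continuity attached to $\tilde u$. This is why no exact minimizer is needed.

Several ingredients are borrowed. The integration by parts, which replaces 4),
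is Rozonoer's increment formula \cite{Rozonoer}; see also
\cite[Section~6.3]{Mordukhovich}. Bounding the distance travelled by the
decrease of the cost is the idea behind Ekeland's principle itself. Variations
on a single grid step occur in the approximate maximum principle for
discretized systems \cite{MS}. Descent by changing the control on small sets is
an established numerical technique \cite{MP}; in particular, Wachsmuth
\cite{Wachsmuth} uses it to drive the residual in the maximum principle to zero
for a linear elliptic equation, where the remainder is uniformly small. To our
knowledge, what is new here is the use of a finite descent, on a grid fixed by
the starting control, to dispense with 1)--3) when no such uniformity is
available.

We state the results in Section~\ref{results}, give an example in
Section~\ref{example}, and present the proofs in Section~\ref{proofs}. The
proofs do not rely on any of the cited works.

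\section{Main results}\label{results}

\subsection{The (PS)-type condition}

Gradients and adjoint states are row vectors, and matrices carry the operator
norm. Our standing assumption is the following.
\begin{description}
\item[(A)] The function $h$ is $C^1$. The maps $f$ and $f^0$ are measurable in
$t$ and $C^1$ in $x$, and for a.e.\ $t$ the maps $f$, $f^0$, $\nabla_xf$,
$\nabla_xf^0$ are continuous in $(x,a)\in\R^n\times U$. There are constants $K$
and $K_r$ ($r>0$) such that, for a.e.\ $t$ and all $(x,a)\in\R^n\times U$,
\begin{gather*}
|\nabla_xf(t,x,a)|+|f(t,0,a)|+|f^0(t,0,a)|\le K,\\
|\nabla_xf^0(t,x,a)|\le K_r\quad\text{if }|x|\le r.
\end{gather*}
\end{description}
This is assumption (A) of \cite{CDZ} with one requirement removed: we do not
ask that the continuity of $\nabla_xf^0$ in $x$ be uniform in $(t,a)$.

By Carath\'eodory's theorem, each $u\in\U$ determines a unique solution $x_u$
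of \eqref{state} and a unique adjoint state $p_u$, given by
\begin{equation}\label{adjoint}
\dot p_u(t)=-\nabla_xH(t,x_u(t),p_u(t),u(t))\quad\text{a.e.},\qquad
p_u(T)=-\nabla h(x_u(T)),
\end{equation}
where $H(t,x,p,a)=pf(t,x,a)-f^0(t,x,a)$ is the Hamiltonian. We identify
controls that agree almost everywhere and use the Ekeland metric
\[
d(u,w)=\bigl|\{t\in[0,T]\mid u(t)\ne w(t)\}\bigr|,
\]
where $|E|$ is the Lebesgue measure of $E$. For $c\ge0$, we call $u\in\U$
\emph{$c$-extremal} if
\[
\int_0^T\bigl[H(t,x_u(t),p_u(t),u(t))-H(t,x_u(t),p_u(t),v(t))\bigr]\,dt\ge-c,
\qquad\forall\,v\in\U.
\]
In these terms, \cite[Definition~2.1]{CDZ} reads as follows.

\begin{definition}
A sequence $\{u_k\}\subset\U$ is a (PS) sequence at the level $C\in\R$ if
$J(u_k)\to C$ and $u_k$ is $c_k$-extremal for some nonnegative numbers
$c_k\to0$. The problem $(P)$ satisfies the (PS)-type condition at $C$ if every
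such sequence has a subsequence that converges in $(\U,d)$.
\end{definition}

\subsection{Main results}

The following statement contains \cite[Theorem~2.1]{CDZ}.

\begin{theorem}\label{main}
Under (A), the number $C=\inf_{u\in\U}J(u)$ is finite. If, in addition, $(P)$
satisfies the (PS)-type condition at $C$, then $(P)$ has an optimal pair.
\end{theorem}

The proof uses the routine estimates collected in the next lemma.

\begin{lemma}\label{bounds}
Under (A), there are a closed ball $B\subset\R^n$ and constants $M,L\ge1$ with
the following properties.
\begin{itemize}
\item[(i)] For a.e.\ $t$, the maps $f$, $f^0$, $\nabla_xf$, $\nabla_xf^0$ and
$\nabla h$ are bounded by $M$ on $B\times U$. For all $u\in\U$ and
$t\in[0,T]$, we have $x_u(t)\in B$ and $|p_u(t)|\le M$.
\item[(ii)] For all $u,w\in\U$,
\[
\|x_w-x_u\|_\infty+|J(w)-J(u)|\le L\,d(u,w).
\]
\end{itemize}
\end{lemma}

The main step is the construction of nearly extremal controls.

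\begin{proposition}\label{descent}
Let (A) hold, and set $C=\inf_{u\in\U}J(u)$ and $\Lambda=1+LT(1+9M^2T)$. If
$\eps>0$ and $\tilde u\in\U$ satisfy $J(\tilde u)\le C+\eps^2$, then there is
a $\Lambda\eps$-extremal control $u\in\U$ such that
\begin{equation}\label{close}
J(u)\le J(\tilde u),\qquad d(u,\tilde u)\le T\eps.
\end{equation}
\end{proposition}

\begin{remark}
Ekeland's method gives an approximate maximum condition at almost every time.
Proposition~\ref{descent} gives only the integrated condition, which is the one
that enters the definition of a (PS) sequence.
\end{remark}

\section{An example}\label{example}

Problems that satisfy the (PS)-type condition can be found in \cite{CDZ}. The
example below, which is not used in the proofs, explains why the control
$\tilde u$ has to be modified in Proposition~\ref{descent}.

\begin{example}\label{ex}
Take $T=n=1$, $x_0=0$, $h(x)=x$ and the discrete space $U=\{0,1,2,\dots\}$.
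Define
\[
(f,f^0)(t,x,a)=
\begin{cases}
(1,\,-1),&a=0,\\
\bigl(-a^{-1}\sin(ax),\ a^{-1}\bigr),&a\ge1.
\end{cases}
\]
Then (A) holds, and the constant controls $u_k\equiv k$ ($k\ge1$) form a
minimizing sequence of which no subsequence is a (PS) sequence.
\end{example}

\begin{proof}
Assumption (A) holds because $|f|,|f^0|,|\nabla_xf|\le1$ and $\nabla_xf^0=0$.
Since $h(x)=x$ and $x_0=0$, the cost is the integral of $f+f^0\ge0$. For $u_k$
the state is $0$ and $J(u_k)=1/k$, so the sequence is minimizing. The adjoint
equation is $\dot p=p$, $p(1)=-1$, whence $p(t)=-e^{t-1}$. The test control
$v\equiv0$ gives
\[
\int_0^1\bigl[H(t,0,p(t),k)-H(t,0,p(t),0)\bigr]\,dt
=\int_0^1\Bigl(-\frac1k+e^{t-1}-1\Bigr)dt=-\frac1k-\frac1e .
\]
Thus $u_k$ is not $c$-extremal for any $c\le1/e$.
\end{proof}

\section{Proofs of Theorem~\ref{main} and Proposition~\ref{descent}}
\label{proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
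By Lemma~\ref{bounds}(i), $J$ is bounded, so $C$ is finite. Applying
Proposition~\ref{descent} with $\eps=1/k$, we obtain $(\Lambda/k)$-extremal
controls $u_k$ with $C\le J(u_k)\le C+k^{-2}$. By the (PS)-type condition, a
subsequence converges in $(\U,d)$ to some $\bar u$. Lemma~\ref{bounds}(ii)
gives $J(\bar u)=C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{bounds}]
(i) Since $|f(t,x,a)|\le K(1+|x|)$, Gronwall's inequality confines all states
to the ball $B=\{x\mid |x|\le(|x_0|+KT)e^{KT}\}$. By (A) and the mean value
theorem, the five maps in (i) have a common bound $M_0\ge1$ on $B\times U$.
Then $|p_u(T)|\le M_0$ and $|\dot p_u|\le M_0(1+|p_u|)$, so that
$|p_u|\le M:=M_0(1+T)e^{M_0T}$.

(ii) Put $z=x_w-x_u$. For $g=f$ and for $g=f^0$, part (i) gives
\[
|g(t,x_w(t),w(t))-g(t,x_u(t),u(t))|\le M|z(t)|+2M\,\mathbf 1_{\{w\ne u\}}(t)
\quad\text{a.e.}
\]
The case $g=f$ and Gronwall's inequality yield
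$\|z\|_\infty\le2Me^{MT}d(u,w)$. The case $g=f^0$ and the bound on $\nabla h$
yield $|J(w)-J(u)|\le M(T+1)\|z\|_\infty+2M\,d(u,w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{descent}]
We choose a grid, descend on it, and then test the resulting control.

\medskip
{\it Step 1.} Let $\omega(t,\cdot)$ be the sum of the moduli of continuity on
$B$ of the three maps
\[
\nabla_xf(t,\cdot,\tilde u(t)),\qquad\nabla_xf^0(t,\cdot,\tilde u(t)),\qquad
\nabla h .
\]
It is measurable in $t$, since each modulus is a supremum that can be taken
over countably many pairs of points. For a.e.\ $t$, we have
$\omega(t,\delta)\le6M$, and $\omega(t,\delta)\to0$ as $\delta\to0$ because $B$
is compact. By dominated convergence, there is an integer $N\ge1/\eps$ such that
\begin{equation}\label{grid}
\frac1T\int_0^T\omega(t,\delta)\,dt\le\eps,\qquad\text{where }\delta=LT/N.
\end{equation}
In particular, the modulus of $\nabla h$ at $\delta$ is at most $\eps$.
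Partition $[0,T]$ into intervals $I_1,\dots,I_N$ of length $T/N$.

\medskip
{\it Step 2.} Start from $\tilde u$. As long as the cost can be lowered by more
than $\eps/N$ by changing the current control on a single interval $I_j$, make
such a change. The total decrease cannot exceed $\eps^2$, so the process stops
after at most $\eps N$ changes, each on a set of measure at most $T/N$. Hence
the final control $u$ satisfies \eqref{close}, and
\begin{equation}\label{stop}
J(w)-J(u)\ge-\eps/N\quad\text{whenever $w\in\U$ equals $u$ outside one $I_j$.}
\end{equation}

\medskip
{\it Step 3.} Fix $v\in\U$ and $j$, and let $w$ equal $v$ on $I_j$ and $u$
elsewhere. Write $x=x_u$, $p=p_u$ and $z=x_w-x$, so that
$\|z\|_\infty\le\delta$ by Lemma~\ref{bounds}(ii). We suppress $t$ and
abbreviate $H(t,y,p(t),a)$ to $H(y,a)$. Introduce the remainders
\begin{align*}
\rho&=H(x+z,w)-H(x,w)-\nabla_xH(x,u)z,\\
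\sigma&=h(x(T)+z(T))-h(x(T))-\nabla h(x(T))z(T).
\end{align*}
By \eqref{state} and \eqref{adjoint},
$\frac{d}{dt}(pz)=-\nabla_xH(x,u)z+p\,[f(x+z,w)-f(x,u)]$ almost everywhere.
Since $pf=H+f^0$, this can be written as
\[
f^0(x+z,w)-f^0(x,u)=\frac{d}{dt}(pz)+H(x,u)-H(x,w)-\rho .
\]
Integrating, with $z(0)=0$ and $p(T)=-\nabla h(x(T))$, we get the increment
formula
\begin{equation}\label{increment}
J(w)-J(u)=\int_{I_j}\bigl[H(x,u)-H(x,v)\bigr]\,dt+\sigma-\int_0^T\rho\,dt .
\end{equation}

It remains to bound the remainders. The segment from $x(t)$ to $x(t)+z(t)$ lies
in $B$, so the mean value theorem gives $|\sigma|\le\delta\eps$ and
\[
|\rho|\le\delta\max_{0\le\theta\le1}
\bigl|\nabla_xH(x+\theta z,w)-\nabla_xH(x,u)\bigr|\quad\text{a.e.}
\]
Where $w(t)=u(t)=\tilde u(t)$, this maximum is at most $M\omega(t,\delta)$. The
remaining times form a set of measure at most $T/N+T\eps\le2T\eps$, by
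\eqref{close}, and there the maximum is at most $2(M^2+M)\le4M^2$. Thus, by
\eqref{grid},
\[
|\sigma|+\int_0^T|\rho|\,dt\le\delta\eps\,(1+MT+8M^2T)
\le(\Lambda-1)\frac{\eps}{N}.
\]
Together with \eqref{stop} and \eqref{increment}, this gives
\[
\int_{I_j}\bigl[H(x,u)-H(x,v)\bigr]\,dt\ge-\frac{\Lambda\eps}{N}.
\]
The integrand does not depend on $j$. Summing over $j=1,\dots,N$, and recalling
that $v\in\U$ was arbitrary, we conclude that $u$ is $\Lambda\eps$-extremal.
\end{proof}

\end{document}
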